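\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{From One Task Type to Many: The Price of Task Diversity and Skill Transfer for Improving Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A crowdsensing platform spends a limited budget on workers whose quality grows with practice. Huang, Liu and Xu asked how this problem depends on the number and frequencies of task types, and whether parameter sharing helps. We answer both questions in terms of the competitive ratio, for unknown concave learning curves, noisy rewards, unknown costs and random arrivals. Consider $K$ workers, $T$ rounds, budget $B$, type frequencies $p_m$ and mean costs $c_{im}$, and let $\Lambda=K+\sum_{i,m}\min\{1,c_{im}p_mT/B\}$. If every worker--type pair has its own curve, the optimal ratio is $\Theta(\sqrt\Lambda)$ for every choice of these parameters. If experience can transfer between pairs, a deterministic policy achieves $O(\Lambda)$, and with polynomially many types every randomized policy can be forced to a ratio of $\Omega(\Lambda^{1-\varepsilon})$. Transfer can therefore essentially square the optimal ratio. Finally, if the curves share a known $d$-dimensional feature representation, a ratio of $O(\sqrt d)$ is achievable for any number of workers and types and under arbitrary concave transfer. This dependence on $d$ is optimal.
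\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{crowdsensing} platform that assigns a task buys a measurement and also trains the worker who takes it. Huang, Liu and Xu~\cite{huang} model this as a budgeted bandit in which each worker's quality rises and then levels off. To handle several task types, they propose one learning curve per worker--type pair. They leave two questions open: how performance depends on the number and arrival frequencies of the types, and whether sharing parameters across types restores scalability.

These questions matter most when there are too many pairs to train them all. The regret bound of~\cite{huang} contains the convergence times of all arms, so it is uninformative in that regime. In fact, worst-case regret is linear already for two concave curves~\cite{fiandri,blum}. We therefore ask what fraction of the optimal reward can be guaranteed. For one task type and $K$ unrelated workers, the known answer is of order $1/\sqrt K$~\cite{blum,li}.

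Task types add two difficulties. The types have separate supplies but a common budget, so the best plan is an assignment and no longer a single worker. Also, practice on one pair may improve others, as when a worker reuses a skill or passes it to a colleague. The tasks that train best may then differ from the tasks that pay best.

Our results are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=K+\sum_{i=1}^K\sum_{m=1}^M\min\Big\{1,\frac{c_{im}p_mT}{B}\Big\},
\end{equation}
where $M$ is the number of types, $T$ the number of rounds, $B$ the budget, $p_m$ the frequency of type $m$, and $c_{im}$ the mean cost of worker $i$ on that type. The contributions are as follows.
\begin{itemize}
\item With a separate curve for each pair, the optimal competitive ratio is $\Theta(\sqrt\Lambda)$ for every choice of frequencies, costs and budget (Theorem~\ref{thm:sep}). The lower bound uses the piecewise linear curves of~\cite{huang}.
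\item With transfer, the square-root law fails. The ratio is always $O(\Lambda)$, and it can be $\Omega(\Lambda^{1-\varepsilon})$ with polynomially many types (Theorem~\ref{thm:transfer}). When the budget does not bind, many types alone or transfer alone leave the ratio at $\Theta(\sqrt K)$. Together they raise it to nearly $K$.
\item With a known $d$-dimensional feature representation, the ratio is $O(\sqrt d)$ under arbitrary concave transfer, whatever $K$, $M$ and the frequencies (Theorem~\ref{thm:shared}). The algorithm works for every convex, downward closed set of allocations.
\item The upper bounds allow noisy rewards, unknown costs and random arrivals. Their additive loss does not depend on $B$ or $T$.
\end{itemize}

\section{Related Work}

\textbf{Improving bandits:} Heidari, Kearns and Roth~\cite{heidari} introduced bandits with increasing concave rewards. Regret bounds for stochastic versions appear in~\cite{metelli,fiandri}, and for linear curves in~\cite{amichay}. Patil et al.~\cite{patil} showed that the deterministic competitive ratio is $\Theta(K)$. Blum and Ravichandran~\cite{blum} proved a randomized lower bound of $\Omega(\sqrt K)$, and matched it when the reward scale is known and up to $O(\log K)$ otherwise. Li~\cite{li} removes the need for such prior knowledge in the noiseless problem and studies its price under noise. These ratios concern unrelated arms under a single constraint.

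\textbf{Transfer and resource constraints:} Graph-triggered bandits~\cite{genalti} let a pull advance the curves of neighboring arms. Combinatorial rising bandits~\cite{song} play sets of improving arms. Both works study regret. Stochastic bandits with knapsacks~\cite{bwk} allow several resources but assume stationary rewards. None of these gives a worst-case ratio for improving workers with several task types.

\textbf{Techniques:} Trying random arms against a threshold, and hiding a long ramp among short ones, are ideas from~\cite{blum}. Our first algorithm uses sampling with alteration~\cite{bansal}. The lower bound for transfer combines Nisan--Wigderson designs~\cite{nw}, the passage to a spread subfamily used for sunflowers~\cite{alwz}, and Talagrand's inequality~\cite{talagrand}. The last algorithm combines optimal design~\cite{kw}, a continuous greedy argument~\cite{vondrak} and online gradient ascent~\cite{zinkevich}.

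\section{System Model}

\textbf{Workers and Tasks:} A campaign has $T$ rounds and budget $B$. In each round one task arrives. Independently of the past, it has type $m\in[M]$ with known probability $p_m\ge p_{\min}>0$. The platform declines it or assigns it to one of $K$ workers. We call a pair $a=(i,m)$ an \emph{arm} and put $n=KM$. The \emph{experience vector} $x\in\mathbb Z_+^n$ counts the earlier pulls of each arm.

\textbf{Reward and Cost Feedback:} Pulling $a$ at experience $x$ returns a reward in $[0,1]$ whose mean, given the past, is $\mu_a(x)$. It also returns a cost in $[0,1]$, drawn afresh from an unknown distribution with mean $c_a$. A lower bound $c_{\min}>0$ on these means is known. The campaign ends after $T$ rounds or once the total cost exceeds $B$.

Each $\mu_a:\mathbb R_+^n\to[0,1]$ is unknown, continuous, concave and nondecreasing in every coordinate. In particular,
\begin{equation}\label{eq:scale}
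\mu_a(sx)\ge s\,\mu_a(x)\qquad(0\le s\le1).
\end{equation}
We consider three classes of curves.
\begin{itemize}
\item \emph{Separate curves:} $\mu_a$ depends only on $x_a$. This contains the multi-type model of~\cite{huang}.
\item \emph{Transfer:} there is no further restriction.
\item \emph{Shared parameters:} $\mu_a(x)=\ip{\phi_a}{\theta(x)}$ with known $\phi_a\in\mathbb R^d$ and an unknown map $\theta$. Transfer is allowed.
\end{itemize}

\textbf{Objective:} Let $\OPT$ be the best expected reward of a policy that knows the instance. A \emph{profile} consists of $K$, $M$, the frequencies, the mean costs and $B/T$. For a profile and a class, the \emph{optimal ratio} $\rho^*$ is the infimum of all $\rho$ with the following property. There is a constant $C_0$ such that, for every $T$, some policy has expected reward at least $\OPT/\rho-C_0$ on every instance in the class. The curves may depend on $T$.

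Our lower bounds let the policy know the costs. Our algorithms do not know them, and achieve $C_0=\poly$. Here $\poly$ denotes a quantity bounded by a fixed polynomial in $n/\omega$, where $\omega=p_{\min}c_{\min}$. Throughout, ``earns'' refers to expected reward.

\textbf{Allocation Game:} The allocations that are feasible on average form the set
\begin{equation}\label{eq:Q}
Q=\Big\{x\ge0:\ \sum_i x_{im}\le p_mT\ \ \forall m,\quad \sum_a c_ax_a\le B\Big\}.
\end{equation}
More generally, let $Q\subset\mathbb R_+^n$ be compact, convex and downward closed. Define
\[
\|x\|=\min\{s\ge0:x\in sQ\},\qquad h_a=\max_{x\in Q}x_a,\qquad
\chi=\|(h_a)_a\|,\qquad W(Q)=\max_{v,x\in Q}\ip{v}{\mu(x)}.
\]
We assume $0<h_0\le h_a\le h_0/\omega$ for known $h_0$ and $\omega$. For~\eqref{eq:Q} this holds with $h_0=\min\{p_{\min}T,B\}$. Note that $1\le\chi\le n$ and $W(Q)\le nh_0/\omega$. By~\eqref{eq:scale}, $W(sQ)\ge s^2W(Q)$ for $s\le1$.

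For~\eqref{eq:Q} we have $h_{im}=\min\{p_mT,B/c_{im}\}$, and
\begin{equation}\label{eq:chi}
\chi\le\Lambda\le3\chi .
\end{equation}
Indeed, $\chi$ is the largest of $\sum_a c_ah_a/B=\Lambda-K$ and the sums $\sum_i h_{im}/(p_mT)\le K$. For a fixed $m$, each worker contributes a term equal to $1$ to one of these two sums, so $K\le2\chi$.

In the \emph{game on $Q$}, the set $Q$ is known, and arms may be pulled freely as long as the experience vector stays in $Q$. A \emph{batch policy} adaptively chooses integer vectors $z_1,z_2,\dots\ge0$ with $\sum_j\|z_j\|\le1$. Batch $z_j$ pulls each arm $a$ exactly $z_{ja}$ times, in an order that the policy does not control. The next lemma reduces campaigns to this game.

\begin{lemma}\label{lem:red}
Let $Q$ be given by~\eqref{eq:Q}.
\begin{enumerate}
\item[(a)] Stopping a campaign policy just before its experience vector leaves $4Q$ loses at most $\poly$ expected reward.
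\item[(b)] Suppose that for every set $\hat Q$ of the form~\eqref{eq:Q} with $Q/12\subset\hat Q\subset Q/4$, a batch policy with at most $J=\poly$ batches earns $W(\hat Q)/\rho-\poly$ on the class, where $\rho\ge1$. Then a campaign policy that does not know the costs earns $W(Q)/(144\rho)-\poly$.
\item[(c)] $W(Q)/864-\poly\le\OPT\le16W(Q)+\poly$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ be the final experience vector, and let $s\ge4$. Type $m$ arrives more than $sp_mT$ times with probability at most $e^{(e-1-s)p_mT}$. Let $a_t$ and $Y_t$ be the successive arms and costs. The process $\exp\sum_t(c_{a_t}/2-Y_t)$ is a supermartingale, and the total cost is at most $B+1$. So $\PP(\ip cX>sB)\le e^{B+1-sB/2}$. Together these give
\[
\PP(\|X\|>s)\le(M+3)e^{-sh_0/4}.
\]
There are at most $\|X\|nh_0/\omega$ pulls. Integrating the tail bounds the expected reward on $\{\|X\|>4\}$ by $4(M+3)n/\omega$.

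(b) We may assume that $h_0$ exceeds a large polynomial, since otherwise $W(Q)\le\poly$. First pull every arm $L=\lceil20\omega^{-1}\log(2nJh_0)\rceil$ times. By the Chernoff bound, with probability at least $1-1/h_0$ all empirical costs satisfy $|\hat c_a-c_a|\le c_a/2$. Define $\hat Q$ by the supplies $p_mT/4$, the costs $\hat c$ and the budget $B/8$. On this event, $Q/12\subset\hat Q\subset Q/4$.

Run the batch policy for $\hat Q$, completing each batch as the required types arrive and declining other tasks. It faces the curves $\mu(L\one+\cdot)\ge\mu$, which belong to the same class. If time and money were unlimited, it would earn $W(Q)/(144\rho)-\poly$.

A batch $z$ takes more than $\lceil2\|z\|T\rceil+L$ rounds with probability at most $Me^{-L\omega/8}$, where the norm is that of $Q$. These allowances sum to at most
\[
2T(1/4+nL/h_0)+(J+1)(L+1)\le T.
\]
Since $\exp\sum_t(Y_t-2c_{a_t})$ is a supermartingale, the cost exceeds $B$ with probability at most $e^{2(B/4+nL)-B}$. All failures together have probability $O(1/h_0)$, so they cost $O(n/\omega)$.

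(c) A run that ends at $X\in4Q$ has total conditional mean at most $\ip X{\mu(X)}\le W(4Q)\le16W(Q)$. With (a), this gives the upper bound. For the lower bound, let $v,x$ attain $W(\hat Q)$. For large $h_0$, the two batches $\lceil x/3\rceil$ and $\lfloor v/2\rfloor$ form a batch policy that earns $W(\hat Q)/6-n$. Implement it as in (b).
\end{proof}

\textbf{Remark:} Lemma~\ref{lem:red} also transfers lower bounds. Suppose that a random instance with noiseless rewards has $\E W(4Q)=\Omega(T)$, and that every policy in the game on $4Q$ earns at most $\E W(4Q)/\rho$. A game policy can simulate arrivals and costs. So (a) and (c) give $\rho^*=\Omega(\rho)$ on letting $T\to\infty$.

\section{Algorithm Design}

\subsection{Overview}
All three algorithms are batch policies. Each trains first and then spends about half of the resources on the allocation that looks best. They differ in what they train: every arm a little, a random sample of arms, or a sequence of random allocations. An algorithm does nothing if $h_0$ is too small for its sample sizes to be positive.

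\subsection{Train-All}
Let $t_a=\lfloor h_a/(4\chi)\rfloor$. Pull the batch $t$ twice, and let $\hat w$ be the vector of empirical means in the second batch. Choose $z\in\arg\max_{z\in Q}\ip{\hat w}z$ and pull $\lfloor z/2\rfloor$.

\subsection{Sample-and-Match}
This algorithm is for separate curves. It applies when $Q$ is \emph{$k$-sparse}, meaning that
\[
Q=\Big\{x\ge0:\sum_aA_{ja}x_a\le1\text{ for every resource }j\Big\},\qquad A\ge0,
\]
and each arm $a$ uses at most $k$ resources, that is, has $A_{ja}>0$ for at most $k$ indices $j$. We treat $k$ as a constant. The set~\eqref{eq:Q} is $2$-sparse. Both batches of Algorithm~\ref{alg:sm} have norm at most $1/2$.

\begin{algorithm}[h]
\caption{Sample-and-Match}\label{alg:sm}
\begin{algorithmic}[1]
\State Set $\pi=1/(2\sqrt\chi)$, $\gamma=1/(6k\sqrt\chi)$ and $t_a=\lfloor\gamma h_a\rfloor$.
\State Put each arm in $S$ independently with probability $\pi$.
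\State Call resource $j$ overloaded if $\sum_{a\in S}A_{ja}t_a>1/2$.
\State Let $S'$ consist of the arms in $S$ that use no overloaded resource.
\State Pull each $a\in S'$ exactly $t_a$ times, and let $\hat w_a$ be its empirical mean.
\State Maximize $\ip{\hat w}z$ over $z\in Q$ supported on $S'$, and pull $\lfloor z/2\rfloor$.
\end{algorithmic}
\end{algorithm}

\subsection{Random-Bar}\label{sec:rb}
This algorithm is for shared parameters and any $Q$. For an allocation $v\in Q$, put
\[
f_v(x)=\ip v{\mu(x)},\qquad V(v)=\max_{x\in Q}f_v(x).
\]
The algorithm draws $v$ and trains to increase $f_v$ for as long as the rate of improvement clears a random bar. The uniform distribution of the bar makes both the time spent on $v$ and its chance of being trained well scale with $V(v)$.

Set $R=\lceil2n/\omega\rceil$ and $N=1000R$. Let $h$ be $h_0$ rounded down to a multiple of $N^{47}$. If $h>0$, then $he_a\in Q$ for every $a$, and $\|v\|_1\le Rh$ on $Q$. We have not optimized the powers of $N$ below.

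\subsubsection{Drawing Allocations}
The Kiefer--Wolfowitz theorem~\cite{kw} gives, for every compact $\mathcal X\subset\mathbb R^d$, a finitely supported distribution on $\mathcal X$ such that $\ip y\theta^2\le d\,\E\ip Y\theta^2$ for all $y\in\mathcal X$ and $\theta\in\mathbb R^d$, where $Y$ has that distribution. Apply it to $\{\sum_av_a\phi_a:v\in Q\}$. We may assume $d\le n$, and we obtain a distribution $\xi$ on $Q$ with
\begin{equation}\label{eq:design}
W(Q)^2=\max_{v,x\in Q}f_v(x)^2\le d\max_{x\in Q}\E_{v\sim\xi}f_v(x)^2\le d\,\E_{v\sim\xi}V(v)^2 .
\end{equation}

\subsubsection{Estimating Gradients}
Let $w_1=h/N^{17}$, $w_2=h/N^{42}$ and $w_3=h/N^{47}$. A \emph{probe} first pulls a uniformly random batch from $\{0,\dots,w_1-1\}^n$. Call the resulting state $y$. Then, for $j=0,\dots,n$, it pulls arm $j$ exactly $w_2$ times (if $j\ge1$), pulls the batch $w_3\one$, and records the empirical means $Y_{a,j}$ of that batch. It returns the vectors $\hat g_a$ with entries $\hat g_{a,j}=(Y_{a,j}-Y_{a,j-1})/w_2$.

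\subsubsection{Training an Allocation}
Let $\ell=N^{-4}$, $L=N^{12}$ and $H=N^4/4$, and let $\hat\sigma$ be the estimate from Line~1 of Algorithm~\ref{alg:rb}. A \emph{block} for $v$ starts with $u_1=0$ and has $L$ steps. Step $t$ pulls $\lceil(\ell/L)u_t\rceil$, runs a probe, and sets
\[
\gamma_t=\sum_av_a\hat g_a,\qquad u_{t+1}=\Pi_Q\Big(u_t+\frac{h}{2N^9\hat\sigma}\gamma_t\Big),
\]
where $\Pi_Q$ is Euclidean projection. The \emph{score} of the block is $\max_{u\in Q}\frac1L\sum_t\ip{\gamma_t}u\ge0$.

\begin{algorithm}[h]
\caption{Random-Bar}\label{alg:rb}
\begin{algorithmic}[1]
\State Pull $(h/N)\one$ twice. Let $\hat\sigma$ be the largest empirical mean in the second batch. Stop if $\hat\sigma=0$.
\State Set $\bar b=RN^2h\hat\sigma$.
\While{fewer than $H$ blocks have been run in total}
\State Start a \emph{trial}: draw $v\sim\xi$ and, independently, a bar $b$ uniform on $[0,\bar b]$.
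\State Run blocks for $v$ until one scores below $b$ or this trial has run $H$ blocks.
\EndWhile
\State Pull $(h/N)\one$, and let $\hat w$ be the vector of empirical means.
\State Choose $z\in\arg\max_{z\in Q}\ip{\hat w}z$ and pull $\lfloor0.49z\rfloor$.
\end{algorithmic}
\end{algorithm}

Rounding and probing add at most $2w_1$ pulls per arm to a step. The batches of one block therefore have total norm at most $\ell(1+2n/N)\le1.001\ell$. There are at most $2H$ blocks, so all batches have total norm at most $0.5005+3n/N+0.49<1$. Thus Random-Bar is a batch policy with $\poly$ batches.

\section{Competitive Analysis}

We write $W=W(Q)$ and use two elementary facts. First, suppose that an arm is pulled $t$ times at states where its mean is at most $\bar\mu$. Let $\hat w$ be its empirical mean and $w$ the average of its conditional means. The variance of a $[0,1]$-valued variable is at most its mean, and martingale differences are orthogonal, so
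\begin{equation}\label{eq:var}
\E(\hat w-w)^2\le\bar\mu/t .
\end{equation}
Second, if $z$ maximizes $\ip{\hat w}\cdot$ on a set $Q'\subset Q$, then
\begin{equation}\label{eq:err}
\ip wz\ge\max_{v\in Q'}\ip wv-\mathcal E,\qquad \mathcal E=\sum_ah_a|\hat w_a-w_a|,
\end{equation}
where the sum runs over the arms used by $Q'$.

\subsection{Separate Curves}

Consider Algorithm~\ref{alg:sm}. We may assume $\gamma h_0\ge4$, since otherwise $W\le\poly$. Put $u_a=\mu_a(h_a)$ and $w_a=t_a^{-1}\sum_{s=0}^{t_a-1}\mu_a(s)$. By~\eqref{eq:scale}, $\gamma u_a/4\le w_a\le u_a$.

For a set $S$, let $Z(S)$ be the maximum of $\ip wz$ over $z\in Q$ supported on $S'$, and fix a maximizer $z^S$. Define the \emph{price} of arm $a$ by
\[
P_a(S)=\sum_jA_{ja}\,y_j(S),\qquad y_j(S)=\sum_{b:\,A_{jb}>0}w_bz^S_b .
\]

\begin{lemma}\label{lem:price}
For $v\in Q$ we have $\sum_av_aP_a(S)\le kZ(S)$. If $a\in S'$, then $S'=(S\setminus a)'\cup\{a\}$ and
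\[
Z(S)\ge Z(S\setminus a)+h_a\big(w_a-P_a(S\setminus a)\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_av_aP_a\le\sum_jy_j\le kZ$. If $a\in S'$, no resource of $a$ is overloaded. So $S$ and $S\setminus a$ overload the same resources, which gives the identity.

Start from $z^{S\setminus a}$. Multiply each coordinate $b$ by $1-\max_{j:A_{jb}>0}A_{ja}h_a\in[0,1]$, and set coordinate $a$ to $h_a$. The load on resource $j$ is now at most $(1-A_{ja}h_a)+A_{ja}h_a=1$. Bounding each maximum by a sum shows that the scaling loses at most $h_aP_a(S\setminus a)$.
\end{proof}

\begin{lemma}\label{lem:sepup}
For separate curves and $k$-sparse $Q$, Sample-and-Match earns at least $W/(1792k^2\sqrt\chi)-\poly$.
\end{lemma}

\begin{proof}
Let $G$ be the sum of the means of the pulls in the last batch. The $s$-th pull of $a$ in that batch has mean at least $w_a$, and also at least $su_a/h_a$. Hence
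\begin{equation}\label{eq:G}
G\ge\frac{\ip wz}{2}-n\ge\frac{Z(S)-\mathcal E}2-n,\qquad
G\ge\sum_a\frac{z_a^2u_a}{8h_a}-n .
\end{equation}
Ignore arms with $u_a=0$. Call $a$ \emph{cheap} if $\E P_a(S\setminus a)\le w_a/8$. Fix $v\in Q$ with $W\le\ip vu$.

\textbf{Step 1: Cheap arms.} The set $S\setminus a$ is independent of the event $a\in S$. On each resource, arm $a$ has load at most $\gamma\le1/6$, and the other arms have expected load at most $\pi\gamma\chi=1/(12k)$. By Markov's inequality, $\PP(a\notin S'\mid a\in S)\le1/4$. If $a$ is cheap, then also $\PP(P_a(S\setminus a)>w_a/2)\le1/4$.

So with probability at least $\pi/2$ we have both $a\in S'$ and $P_a(S\setminus a)\le w_a/2$. On this event, Lemma~\ref{lem:price} and~\eqref{eq:err} give
\[
Z(S\setminus a)+w_az_a\ge\ip wz\ge Z(S\setminus a)+h_aw_a/2-\mathcal E .
\]
Apply $s^2\ge s-1/4$ to $s=z_a/h_a$. This yields $z_a^2u_a/(8h_a)\ge h_au_a/32-\mathcal E/(2\gamma)$. Therefore, by~\eqref{eq:G},
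\[
\frac\pi{64}\sum_{a\text{ cheap}}v_au_a\le\E G+n+\frac{n\,\E\mathcal E}{2\gamma}.
\]

\textbf{Step 2: Other arms.} If $a$ is not cheap, then $\E P_a(S)\ge(1-\pi)\E P_a(S\setminus a)\ge\gamma u_a/64$. Lemma~\ref{lem:price} and~\eqref{eq:G} give
\[
\frac\gamma{64}\sum_{a\text{ not cheap}}v_au_a\le k\,\E Z(S)\le k(2\E G+2n+\E\mathcal E).
\]

Together the two steps give $W\le896k^2\sqrt\chi\,\E G+\poly\cdot(1+\E\mathcal E)$. Since $h_aw_a\le W$ and $t_a\ge\gamma h_a/2$, inequality~\eqref{eq:var} gives $\E\mathcal E\le n\sqrt{2W/\gamma}$. Hence $\poly\cdot\E\mathcal E\le W/2+\poly$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:sep}
For separate curves and every profile, $\rho^*=\Theta(\sqrt\Lambda)$, with absolute constants. The lower bound holds for noiseless curves that rise linearly and then stay constant.
\end{theorem}

\textbf{Remark:} With a common cost $c$, we have $\Lambda=K(1+\sum_m\min\{1,cp_mT/B\})$. A type counts fully if it could absorb the whole budget, and fractionally otherwise. If the budget can pay for every task, the ratio is $\Theta(\sqrt K)$ for any number of types. If every type can exhaust the budget, it is $\Theta(\sqrt{KM})$.

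\begin{proof}
The sets $\hat Q$ of Lemma~\ref{lem:red} satisfy $\chi(\hat Q)\le3\chi(Q)$. So the upper bound follows from Lemmas~\ref{lem:red} and~\ref{lem:sepup} and~\eqref{eq:chi}.

We prove the lower bound in the game on any $k$-sparse set. Choose a resource $j$ with $\sum_aA_{ja}h_a=\chi$. Put $U=1/\max_aA_{ja}\ge h_0$ and $\alpha_a=UA_{ja}\in[0,1]$. Then $\ip\alpha x\le U$ for all feasible $x$, and $\sum_a\alpha_ah_a=\chi U$. Let $\beta=\chi^{-1/2}$. Make each arm \emph{good} independently with probability $1/\chi$, and set
\[
\mu_a(x)=\alpha_a\min\{x_a/h_a,1\}\ \text{ if $a$ is good},\qquad
\mu_a(x)=\alpha_a\min\{x_a/h_a,\beta\}\ \text{ otherwise}.
\]

Say that $a$ is \emph{tested} when it is first pulled with $x_a>\beta h_a$. At that moment it is good with conditional probability $1/\chi$. The tested arms satisfy $\sum\alpha_ah_a\le U/\beta$. Only a good tested arm can pay more than $\beta\alpha_a$ on a pull, and it pays at most $\alpha_ah_a$ in total. So every policy earns at most
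\[
\beta U+\frac U{\beta\chi}=\frac{2U}{\sqrt\chi}.
\]

For a good arm $a$, let
\[
L_a=1+\sum_{j':A_{j'a}>0}\ \sum_{b\ne a\text{ good}}A_{j'b}h_b .
\]
The vector with $x_a=h_a/L_a$ on good arms and $0$ elsewhere is feasible. Also $\E[L_a\mid a\text{ good}]\le k+1$. By Jensen's inequality,
\[
\E W\ge\E\sum_{a\text{ good}}\frac{\alpha_ah_a}{L_a^2}\ge\frac U{(k+1)^2}.
\]
Apply this to $4Q$, and use~\eqref{eq:chi} and the remark after Lemma~\ref{lem:red}.
\end{proof}

\subsection{Skill Transfer}

We now build instances on which sampling cannot help much. There are $K^2$ training plans, called curricula. All but one stop paying off at a depth close to $1/K$, and a policy can test at most $K$ of them. The main work is to show that mixing the ordinary curricula yields little reward, although concavity forces their benefits to add up.

Let $K=2^r$, and fix integers $0\le\lambda,s<r$. Put
\[
q=\big\lceil K^{2/(\lambda+1)}\big\rceil,\quad
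\mathcal V=\sum_{j\le s}\binom{rq}j,\quad
\kappa=\frac{64r^2}{(s+1)^2},\quad
\beta=\frac{2^{\lambda+1}}K,\quad
\tau=\mathcal V\kappa^{\lambda+1}\beta .
\]
A word in $[q]^r$ agrees in more than $\lambda$ positions with at most a fraction $2^rq^{-(\lambda+1)}\le1/K$ of all words. So we can greedily choose $K$ words that pairwise agree in at most $\lambda$ positions. Let $I_1,\dots,I_K\subset[r]\times[q]$ be their graphs.

The arms are the points of $\Omega=\{0,1\}^{[r]\times[q]}$, so $n=K^q$. A \emph{curriculum} is a subcube obtained by fixing the coordinates in one $I_j$. There are $K^2$ curricula. Each has density $1/K$, and two distinct ones intersect in density at most $2^\lambda/K^2$.

For $a\in\Omega$ and $x\in\mathbb R_+^\Omega$, define
\begin{equation}\label{eq:g}
g_a(x)=\max\Big\{\sum_{D\ni a}\min\{\pi_D,\beta\}:\ \pi\ge0,\ \ \sum_{D\ni a}\pi_D\one_D\le x\Big\},
\end{equation}
where $D$ ranges over the curricula that contain $a$. For a curriculum $D^*$, define $g_a^{D^*}$ in the same way, with the term $\min\{\pi_{D^*},\beta\}$ replaced by $\pi_{D^*}$. These functions are values of linear programs with right-hand side $x$. They are continuous, concave and nondecreasing, and they lie in $[0,x_a]$.

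Call $x\in[0,1]^\Omega$ \emph{admissible} if its average is at most $1/K$.

\begin{lemma}\label{lem:few}
If $x$ is admissible, then $\{u:x_u>\beta\}$ contains at most $K$ curricula.
\end{lemma}

\begin{proof}
By Markov's inequality, this set has density at most $2^{-\lambda-1}$. Suppose that it contains $t\ge1$ curricula, and let $Y$ be the sum of their indicators. By Cauchy--Schwarz, its density is at least
\[
\frac{(\E Y)^2}{\E Y^2}\ge\frac{(t/K)^2}{t/K+2^\lambda t^2/K^2}=\frac1{K/t+2^\lambda}.
\]
Hence $K/t\ge2^\lambda\ge1$.
\end{proof}

We use Talagrand's inequality~\cite[Theorem 4.1.1]{talagrand} in the following form. Let $F$ be a discrete cube with the uniform measure, and let $F_0\subset F$ have measure at least $1/2$. Put
\[
d_T(a,F_0)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{u\in F_0}\sum_{e:\,u_e\ne a_e}w_e .
\]
Then $\PP(d_T(a,F_0)\ge t)\le2e^{-t^2/4}$ for all $t\ge0$.

\begin{lemma}\label{lem:tail}
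If $x$ is admissible, then $g_a(x)>\tau$ for at most a fraction $K^{-2}$ of the arms.
\end{lemma}

\begin{proof}
Suppose that $g_a(x)>\tau$. Let $D_j$ be the curriculum through $a$ that fixes $I_j$. There are weights $0\le\pi_j\le\beta$ with $\sum_j\pi_j>\tau$ and $\sum_j\pi_j\one_{D_j}\le x$. For a set $J$ of coordinates, write $\pi(J)=\sum_{j:J\subset I_j}\pi_j$.

\textbf{Step 1: Remove popular coordinates.} Start from $J=\emptyset$. Add coordinates one at a time for as long as this preserves $\pi(J)>\tau\kappa^{-|J|}$. A set of size $\lambda+1$ lies in at most one $I_j$, so its weight is at most $\beta\le\tau\kappa^{-\lambda-1}$. The process therefore stops with $|J|\le\lambda$ and
\[
\pi(J)>\tau\kappa^{-\lambda}\ge2\mathcal V\beta .
\]
For $e\notin J$ put $w_e=\pi(J\cup\{e\})$. Then $w_e\le\pi(J)/\kappa$ and $\sum_ew_e\le r\pi(J)$, so
\begin{equation}\label{eq:w}
\|w\|_2^2\le r\pi(J)^2/\kappa .
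\end{equation}

\textbf{Step 2: Find a large set with little experience.} Let $F=\{u:u_J=a_J\}$. The average of $x$ on $F$ is at most $2^\lambda/K=\beta/2$. For $u\in F$, let $x_u^+$ be the sum of $x$ over the points of $F$ within Hamming distance $s$ of $u$. The average of $x^+$ on $F$ is at most $\mathcal V\beta/2$. So
\[
F_0=\{u\in F:x_u^+\le\mathcal V\beta\}
\]
has measure at least $1/2$ in $F$. This set depends only on $x$ and $F$.

\textbf{Step 3: The arm $a$ is far from $F_0$.} Take $u\in F_0$ and let $E=\{e:u_e\ne a_e\}$. If $J\subset I_j$ and $|I_j\cap E|\le s$, then flipping $u$ on $I_j\cap E$ gives a point of $D_j\cap F$ within distance $s$ of $u$. Such indices $j$ therefore have total weight at most $x_u^+\le\pi(J)/2$. It follows that
\[
\sum_{e\in E}w_e=\sum_{j:J\subset I_j}\pi_j|I_j\cap E|\ge\frac{(s+1)\pi(J)}2 .
\]
With~\eqref{eq:w}, this gives $d_T(a,F_0)^2\ge(s+1)^2\kappa/(4r)=16r$.

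\textbf{Step 4: Count.} Fix $J$, and apply Talagrand's inequality in each subcube obtained by fixing the coordinates in $J$. The conclusion of Step 3 holds for at most a fraction $2e^{-4r}$ of the arms. The set $J$ lies in some $I_j$, so it has at most $K2^r=K^2$ possible values. Finally, $2K^2e^{-4r}\le K^{-2}$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Consider the class with transfer.
\begin{enumerate}
\item[(a)] For every profile, a deterministic policy achieves ratio $O(\Lambda)$.
\item[(b)] For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every power of two $K\ge2$ there is $M\le K^{C_\varepsilon}$ such that the profile with $K$ workers, $M$ equally frequent types, unit costs and $B=T$ has
\[
\Lambda=2K\qquad\text{and}\qquad\rho^*\ge K^{1-\varepsilon}/C_\varepsilon .
\]
If $M$ is unrestricted, the bound improves to $\rho^*=\Omega(K/\log^2K)$.
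\end{enumerate}
\end{theorem}

\textbf{Remark:} By Theorem~\ref{thm:sep}, the same profiles have ratio $\Theta(\sqrt K)$ for separate curves. Transfer thus removes almost all of the advantage that randomization gives in~\cite{blum}.

\begin{proof}
(a) Consider Train-All. We may assume $h_0\ge4\chi$, so that $t_a\ge h_a/(8\chi)$. By~\eqref{eq:scale}, $\mu(t)\ge\mu(x)/(8\chi)$ for all $x\in Q$. The average conditional means $w$ in the second batch satisfy $\mu(t)\le w\le\mu(2t)$. By~\eqref{eq:err}, the last batch earns at least $\frac12(W/(8\chi)-\E\mathcal E)-n$. Since $h_a\mu_a(2t)\le W$, inequality~\eqref{eq:var} gives
\[
\E\mathcal E\le n\sqrt{8\chi W}\le W/(16\chi)+\poly .
\]
Now apply Lemma~\ref{lem:red} and~\eqref{eq:chi}.

(b) Under addition modulo $2$, the vectors that are constant on each row $\{i\}\times[q]$ form a subgroup of $\Omega$ of order $K$. Take its $M=K^{q-1}$ cosets as the types, and label the $K$ arms in each coset by the workers. Each $I_j$ has one coordinate in every row, so every curriculum contains exactly one arm of each type.

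Put $h=4T/M$ and $U=hn/K=4T$. Then $h\one_D\in4Q$ for every curriculum $D$, and $x/h$ is admissible for every $x\in4Q$. Draw $D^*$ uniformly, and use the noiseless rewards
\[
\mu_a(x)=\min\{1,g_a^{D^*}(x/h)\}.
\]
Taking $v=x=h\one_{D^*}$ shows that $W(4Q)\ge U$.

Fix a policy for the game on $4Q$, and fix its random seed. Run it on the reference curves $\min\{1,g_a(\cdot/h)\}$, and let $X$ be its final experience vector. It makes at most $U$ pulls, and at most $h$ of any one arm. By Lemma~\ref{lem:tail}, its reward is at most
\[
\sum_aX_ag_a(X/h)\le\tau U+hn/K^2=(\tau+1/K)U .
\]

Suppose that some $u\in D^*$ has $X_u\le\beta h$. At every state of the run, the constraint in~\eqref{eq:g} then forces $\pi_{D^*}\le\beta$. The true and reference curves agree at all these states, so the two runs are identical. By Lemma~\ref{lem:few}, such a point $u$ exists with probability at least $1-1/K$. Otherwise the reward is at most $U$. Hence every policy earns at most $(\tau+2/K)U\le2\tau U$. By the remark after Lemma~\ref{lem:red},
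\[
\rho^*=\Omega(1/\tau)=\Omega\Big(\frac K{\mathcal V(2\kappa)^{\lambda+1}}\Big).
\]

For $\lambda=s=0$ the denominator is $128r^2$, which proves the last claim. Now fix a small $\delta>0$, and take $\lambda=\lfloor\delta r\rfloor$ and $s=\lfloor\delta^2r\rfloor$. Then $q\le2^{1+2/\delta}$, so $M$ is polynomial in $K$. Moreover,
\[
\mathcal V\le(eq/\delta^2)^{\delta^2r}=K^{O(\delta)},\qquad
(2\kappa)^{\lambda+1}\le\frac{128}{\delta^4}\,K^{\delta\log_2(128/\delta^4)} .
\]
Both exponents tend to zero with $\delta$, which proves (b).
\end{proof}

\subsection{Shared Parameters}

We use the notation of Section~\ref{sec:rb}. Put $\sigma=\max_a\max_Q\mu_a$, so that $\sigma h\le W\le R\sigma h$. Assume $\sigma h\ge N^{157}$. Otherwise $W\le N^{158}$, which also holds when $h=0$. Put $\eta=W/(1000N)$.

Let $y\in Q$ satisfy $y\ge(h/N)\one$, and fix a supergradient $g_a(y)$ of $\mu_a$ at $y$. Monotonicity gives $g_a(y)\ge0$. From $0\le\mu_a(0)\le\mu_a(y)-\ip{g_a(y)}y$ we get
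\begin{equation}\label{eq:lip}
\|g_a(y)\|_1\le\frac{N\sigma}h,\qquad
0\le\mu_a(y+z)-\mu_a(y)\le\frac{N\sigma}h\|z\|_\infty\quad(z\ge0).
\end{equation}

\begin{lemma}\label{lem:probe}
Given the past, with probability at least $1-N^{-18}$ a probe satisfies $\|\hat g_a-g_a(y)\|_\infty\le\sigma/(N^3h)$ for all $a$.
\end{lemma}

\begin{proof}
Let $z_j=w_2(e_1+\dots+e_j)$ and $\epsilon=\sigma w_2/(6N^3h)$. It suffices to show that
\[
|Y_{a,j}-\mu_a(y)-\ip{g_a(y)}{z_j}|\le3\epsilon\qquad\text{for all }a,j.
\]
There are three sources of error.

\emph{Drift.} The states during measurement $j$ lie between $y+z_j$ and $y+z_j+(n+1)w_3\one$. By~\eqref{eq:lip}, their means are within $\epsilon$ of $\mu_a(y+z_j)$.

\emph{Curvature.} Put $\psi(y)=\mu_a(y+z_j)-\mu_a(y)$. By concavity,
\[
0\le\mu_a(y)+\ip{g_a(y)}{z_j}-\mu_a(y+z_j)\le\psi(y-z_j)-\psi(y).
\]
Since $y\ge(2h/N)\one$, inequality~\eqref{eq:lip} places both values of $\psi$ in $[0,N\sigma w_2/h]$. The laws of $y$ and $y-z_j$ are within total variation distance $nw_2/w_1$. So the right side has expectation at most $nN\sigma w_2^2/(hw_1)$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $6nN^{-21}$.

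\emph{Noise.} By~\eqref{eq:var}, the sampling error exceeds $\epsilon$ with probability at most
\[
\frac\sigma{w_3\epsilon^2}=\frac{36N^{137}}{\sigma h}\le36N^{-20}.
\]

A union bound over the at most $2n^2$ pairs $(a,j)$ finishes the proof, since $n\le N/2000$.
\end{proof}

By~\eqref{eq:var}, each of the measurements in Lines~1 and~7 has sampling error at most $\sigma/N^2$ on all arms, except with probability $N^{-3}$. By~\eqref{eq:scale}, $\max_a\mu_a((h/N)\one)\ge\sigma/(RN)$. An accurate first measurement therefore gives
\begin{equation}\label{eq:sigma}
\sigma/N^2\le\hat\sigma\le2\sigma,\qquad \bar b\ge W,\qquad\ell\bar b\le2\eta .
\end{equation}

Define the \emph{ideal run} by replacing every estimate that violates its accuracy bound with the exact quantity it estimates. There are at most $2HL=N^{16}/2$ probes. So the real and ideal runs coincide except with probability $N^{-2}$. In the ideal run, all accuracy bounds hold surely.

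\begin{lemma}\label{lem:block}
In the ideal run, suppose that a block for $v$ moves the state from $x$ to $x'$ and has score $s$. Then
\[
V(v)\le f_v(x')+s+\eta\qquad\text{and}\qquad f_v(x')-f_v(x)\ge\ell(s-\eta).
\]
\end{lemma}

\begin{proof}
Let $y_t$ be the probe point in step $t$, and put $\bar g_t=\sum_av_ag_a(y_t)\ge0$. This is a supergradient of $f_v$ at $y_t$. Put $\eta_0=R^2\sigma h/N^3\le\eta/5$. The accuracy of the probe and~\eqref{eq:lip} give
\[
|\ip{\gamma_t-\bar g_t}u|\le\eta_0\quad(u\in Q),\qquad\|\gamma_t\|_2\le2RN\sigma\le2RN^3\hat\sigma .
\]
If $x^*$ maximizes $f_v$ on $Q$, then
\[
V(v)\le f_v(y_t)+\ip{\bar g_t}{x^*}\le f_v(x')+\ip{\gamma_t}{x^*}+\eta_0 .
\]
Averaging over $t$ proves the first claim.

Projected gradient ascent from $0$ with step size $\zeta$ satisfies, for any sequence $\gamma_t$ and any $u\in Q$~\cite{zinkevich},
\[
\sum_t\ip{\gamma_t}{u-u_t}\le\frac{\|u\|_2^2}{2\zeta}+\frac\zeta2\sum_t\|\gamma_t\|_2^2 .
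\]
For $\zeta=h/(2N^9\hat\sigma)$, the right side is at most $2R^2N^9h\hat\sigma\le4L\eta_0$. Hence $\sum_t\ip{\bar g_t}{u_t}\ge L(s-5\eta_0)$.

Let $x_t$ be the state before step $t$. Since $y_t\ge x_t+(\ell/L)u_t$,
\[
f_v(x_{t+1})-f_v(x_t)\ge f_v(y_t)-f_v(x_t)\ge\ip{\bar g_t}{y_t-x_t}\ge(\ell/L)\ip{\bar g_t}{u_t}.
\]
Summing over $t$ proves the second claim.
\end{proof}

Write $V_1=\E_\xi V$ and $V_2=(\E_\xi V^2)^{1/2}\ge V_1$. By~\eqref{eq:design}, $V_2\ge W/\sqrt d$, and so $\eta\le10^{-6}V_2$.

\begin{lemma}\label{lem:bar}
In the ideal run, the state $x$ after the last trial satisfies $\E\max_{v\in Q}f_v(x)\ge0.0332\,V_2$.
\end{lemma}

\begin{proof}
Condition on Line~1, which fixes $\bar b$. Call a trial \emph{successful} if $b\le\frac45V(v)$. Given the past, this has probability $p=4V_1/(5\bar b)$.

\textbf{Step 1: A successful trial trains its allocation.} Let $f$ be the value of $f_v$ when the trial ends. If the last score is below $b$, Lemma~\ref{lem:block} gives $f\ge V(v)/5-\eta$. Otherwise the trial ran $H$ blocks. By the same lemma, each of them raised $f_v$ by at least $\ell(V(v)-f-2\eta)$. Since $H\ell=1/4$, we again get $f\ge V(v)/5-\eta$.

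\textbf{Step 2: Trials are short on average.} Condition on the past and on $v$. The bar affects only the stopping rule. We may therefore generate all $H$ blocks first, with scores $s_1,\dots,s_H$, and then draw $b$. These blocks stay in $Q$, so together they raise $f_v$ by at most $V(v)$. Lemma~\ref{lem:block} gives $\sum_js_j\le V(v)/\ell+H\eta$.

Block $j+1$ is run only if $b\le s_j$. Averaging over $b$ and $v$, the expected number of blocks in the trial is at most
\[
t=1+\frac{V_1/\ell+H\eta}{\bar b}.
\]

\textbf{Step 3: The first success is biased towards large $V$.} Let $I$ count the trials up to and including the first success, or all trials if none succeeds. The event $\{I\ge j\}$ is determined before trial $j$. So a success occurs with probability $p\,\E I$, and the first $I$ trials use at most $t\,\E I$ blocks in expectation. If none succeeds, they use at least $H$ blocks. Hence $H(1-p\,\E I)\le t\,\E I$, that is, $\E I\ge H/(t+pH)$.

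Let $V^*$ be the value $V(v)$ of the first successful trial, or $0$ if there is none. Summing over trials and using~\eqref{eq:sigma},
\[
\E V^*=\E I\cdot\frac{4V_2^2}{5\bar b}
\ge\frac{0.8\,V_2^2}{4\ell\bar b+4V_1+\eta+0.8V_1}
\ge\frac{0.8}{4.81}V_2 .
\]
Later training cannot lower $f_v$. So Step 1 gives $\E\max_vf_v(x)\ge\E V^*/5-\eta\ge0.0332\,V_2$.
\end{proof}

\begin{theorem}\label{thm:shared}
For shared parameters of dimension $d$ and every compact, convex, downward closed $Q$, Random-Bar earns at least
\[
\frac{W(Q)}{64\sqrt d}-N^{158}.
\]
Consequently $\rho^*=O(\min\{\sqrt d,\Lambda\})$ for every profile. For every $d$, some profile and features have $\rho^*=\Omega(\sqrt d)$.
\end{theorem}

\textbf{Remark:} The features $\phi_a=e_a$ are always available. So the ratio under arbitrary transfer is also $O(\sqrt{KM})$, and polynomially many types are necessary in Theorem~\ref{thm:transfer}(b) when $\varepsilon<1/2$.

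\begin{proof}
Let $x$ and $x'$ be the states before and after Line~7, and put $\Gamma=\ip z{\mu(x')}\in[0,W]$. In the ideal run,
\[
\mu_a(x)-\sigma/N^2\le\hat w_a\le\mu_a(x')+\sigma/N^2 .
\]
Since $Rh\sigma/N^2\le\eta$, this gives $\Gamma\ge\max_vf_v(x)-2\eta$. Passing to the real run changes $\E\Gamma$ by at most $W/N^2\le\eta$. By Lemma~\ref{lem:bar}, the real run has $\E\Gamma\ge0.033V_2$. The last batch therefore earns at least
\[
0.49\,\E\Gamma-n\ge\frac{V_2}{64}-n\ge\frac W{64\sqrt d}-n .
\]
The bound on $\rho^*$ follows from Lemma~\ref{lem:red} and Theorem~\ref{thm:transfer}(a). For the lower bound, take $K=d$, $M=1$ and $\phi_a=e_a$, and apply Theorem~\ref{thm:sep}.
\end{proof}

\textbf{Remark 1: A Single Worker.} The lower bound for transfer does not need workers to learn from each other. Take one worker, let every point of $\Omega$ be an equally frequent type, and use unit costs with $B=T/2^r$. Then $\Lambda=2^r+1$. With $h=4T/n$, the set $4Q$ contains every $h\one_D$, and $x/h$ is admissible for all $x\in4Q$. These are the only properties of $4Q$ used in the proof. So transfer across the task types of one worker already forces a ratio of $\Omega(\Lambda^{1-\varepsilon})$.

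\textbf{Remark 2: Combinatorial Selection.} The other extension proposed in~\cite{huang} selects up to $m\le K$ workers per round. When the budget does not bind, its allocation set is $\{x\ge0:x_i\le T,\ \sum_ix_i\le mT\}$. This set is $2$-sparse with $\chi=K/m$. Lemma~\ref{lem:sepup} and the proof of Theorem~\ref{thm:sep} show that the game on it has ratio $\Theta(\sqrt{K/m})$ for separate curves.

\section{Conclusion}

For separate learning curves, the number and frequencies of task types affect the optimal ratio only through $\Lambda$, and that ratio is $\Theta(\sqrt\Lambda)$. Unstructured transfer can raise it to nearly $\Lambda$. A known $d$-dimensional representation caps it at $O(\sqrt d)$.

These are worst-case guarantees, and they do not determine the regret on fixed curves as the budget grows. The additive term of Random-Bar is a polynomial of high degree, and we do not claim that its design can be computed efficiently. The exact ratio under transfer for a given number of types, between the bounds of Theorems~\ref{thm:transfer} and~\ref{thm:shared}, remains open.

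\begin{thebibliography}{18}
\bibitem{huang} Y.~Huang, Q.~Liu, and J.~Xu, ``From novice to expert: Cost-aware bandits for evolving worker performance in crowdsensing,'' arXiv:2607.13546, 2026.
\bibitem{fiandri} M.~Fiandri, A.~M. Metelli, and F.~Trov\`o, ``Rising rested bandits: Lower bounds and efficient algorithms,'' arXiv:2411.14446, 2024.
\bibitem{blum} A.~Blum and K.~Ravichandran, ``Nearly-tight approximation guarantees for the improving multi-armed bandits problem,'' arXiv:2404.01198, 2024.
\bibitem{li} X.~Li, ``Prior-free competitive ratios for improving bandits: Scale, curvature and horizon are free, but not jointly under noise,'' arXiv:2609.17595, 2026.
\bibitem{heidari} H.~Heidari, M.~Kearns, and A.~Roth, ``Tight policy regret bounds for improving and decaying bandits,'' in \emph{Proc. IJCAI}, 2016.
\bibitem{metelli} A.~M. Metelli, F.~Trov\`o, M.~Pirola, and M.~Restelli, ``Stochastic rising bandits,'' in \emph{Proc. ICML}, 2022.
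\bibitem{amichay} O.~Amichay and Y.~Mansour, ``Rising rested MAB with linear drift,'' arXiv:2501.04403, 2025.
\bibitem{patil} V.~Patil, V.~Nair, G.~Ghalme, and A.~Khan, ``Mitigating disparity while maximizing reward: Tight anytime guarantee for improving bandits,'' in \emph{Proc. IJCAI}, 2023.
\bibitem{genalti} G.~Genalti, M.~Mussi, N.~Gatti, M.~Restelli, M.~Castiglioni, and A.~M. Metelli, ``Bridging rested and restless bandits with graph-triggering: Rising and rotting,'' arXiv:2409.05980, 2024.
\bibitem{song} S.~Song, Y.~Yoon, S.~Wang, W.~Chen, and J.~Ok, ``Combinatorial rising bandits,'' arXiv:2412.00798, 2024.
\bibitem{bwk} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins, ``Bandits with knapsacks,'' \emph{J. ACM}, vol.~65, no.~3, 2018.
\bibitem{bansal} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan, ``Solving packing integer programs via randomized rounding with alterations,'' \emph{Theory of Computing}, vol.~8, 2012.
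\bibitem{nw} N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, no.~2, 1994.
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3, 2021.
\bibitem{talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{vondrak} J.~Vondr\'ak, ``Optimal approximation for the submodular welfare problem in the value oracle model,'' in \emph{Proc. STOC}, 2008.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\end{thebibliography}

\end{document}
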